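# How much can backtracking accelerate? Lower bounds for functions that always pass the descent test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated methods with backtracking have convergence estimates in which the Lipschitz constant of the gradient is replaced by an average of local estimates. We study how far these can be improved, on smooth convex functions which pass the backtracking test at every point with one estimate $\Lambda$. For the Bregman test used by Calatroni and Chambolle, we prove that no deterministic method with $k$ gradient calls in an infinite-dimensional space guarantees an error below $(1.69-o(1))\Lambda\|x^0-x^*\|^2/k^2$, even with free line searches. Their constant is $2$, and the optimal constant for a Lipschitz gradient is $1$. For $\mu$-strongly convex functions and $\mu/\Lambda\to0$, the best rate $\exp(-ck\sqrt{\mu/\Lambda})$ has $\sqrt2\le c\le1.54$, against $c=2$ for a Lipschitz gradient. For Armijo's test with parameter $\sigma$, the constants $2$ and $\sqrt2$ are optimal up to a factor $1+O(\sigma)$. For the Bregman test, a fixed-step method does slightly better than $2$.

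## 1. Introduction

Let $f$ be a convex function on a Hilbert space $\mathcal X$, with $L_f$-Lipschitz gradient and a minimiser $x^*$, and set $R=\|x^0-x^*\|$. Nesterov's method [15] reaches the error $2L_fR^2/k^2$ in $k$ iterations. If $f$ is $\mu$-strongly convex, its error decays like $\exp(-k\sqrt{\mu/L_f})$.

Both estimates can be improved by a factor of two. The optimised gradient method [9, 12] has asymptotic constant $1$, and the methods of [19, 22] double the exponent. Matching lower bounds are proved in [5, 6, 8], and composite versions of these methods are given in [11, 20].

In practice $L_f$ is often unknown or pessimistic, and the step $\tau$ is found by backtracking. Calatroni and Chambolle [3], extending [18], accept a step when the Bregman distance of $f$ along it is at most its squared length divided by $2\tau$. When the objective has no non-smooth term, this is the case $\sigma=1/2$ of Armijo's test [1]:
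$$
f(x-\tau\nabla f(x))\le f(x)-\sigma\tau\|\nabla f(x)\|^2. \tag{A}
$$
Their main theorem gives the bounds $2\bar L_kR^2/k^2$ and $O((1-\sqrt{\bar q_k})^k)$, where $\bar L_k$ and $\bar q_k$ are averages built from the accepted estimates $L_i=1/\tau_i$. Related estimates appear in [10, 13]. All of them carry Nesterov's constants, which raises the question whether the two factors of two can be recovered in terms of the accepted steps.

**Contribution.** We show that they cannot. We consider the most favourable situation for backtracking, in which (A) holds at *every* point with the same step $\tau=1/(2\sigma\Lambda)$. Let $C$ be the best constant in a guarantee $(C+o(1))\Lambda R^2/k^2$. Let $c$ be the best exponent in a rate $\exp(-(c+o(1))k\sqrt{\mu/\Lambda})$ as $\mu/\Lambda\to0$. For deterministic methods in infinite dimension we obtain the last two rows of this table.

| Assumption | Constant $C$ | Exponent $c$ |
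|---|---|---|
| $\nabla f$ is $\Lambda$-Lipschitz (known) | $1$ | $2$ |
| (A) everywhere, $\sigma=1/2$ | $1.69\le C\le 768/385$ | $\sqrt2\le c\le1.54$ |
| (A) everywhere, $0<\sigma\le1/2$ | $2/(1+4\sigma)\le C\le2$ | $\sqrt2\le c\le\sqrt{2+8\sigma}$ |

Thus the constant in [3] can be lowered, but by less than $16\%$. For the customary value $\sigma=10^{-4}$, our upper and lower bounds agree within $0.04\%$. The lower bounds apply a fortiori to composite problems, while the upper bounds are proved for smooth objectives only.

**Organisation of the paper.** Section 2 defines the functions and methods considered. Section 3 constructs the hard function, and Section 4 derives the lower bounds. Section 5 contains the upper bounds and Section 6 some open questions. The scalar inequalities behind the construction are proved in the Appendix.

**Remark.** The closest work we know is that of Park and Ryu [17]. They prove that Nesterov's method is the best fixed-step method whose analysis uses a prescribed list of inequalities. They also improve the constant by backtracking on a stronger test, which involves two gradients. Their optimality statement restricts the proof, and does not bound all methods on a class of functions. Indeed, Theorem 5.3 shows that (A) has useful consequences outside that list.

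The lower bounds of [5, 6, 8] give only $C\ge1$ and $c\le2$ for $\sigma=1/2$, and $C\ge4\sigma(1-\sigma)$ in general. Like them, we use a smoothed maximum of affine functions and a resisting oracle [4, 14]. The new ingredient is an asymmetric smoothing, together with the induction which verifies (A) at all points.

## 2. Preliminaries and notation

Throughout, $\mathcal X$ is an infinite-dimensional real Hilbert space, $x^0=0$, and
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$
We fix $\sigma\in(0,1/2]$, on which implicit constants may depend, and set
$$
K=\frac1{2\sigma},\qquad r=\min\Big\{\frac15,4\sigma\Big\},\qquad \delta=\frac{1-r^2-\ln(1-r)}2,\qquad L=\frac4r+1 .
$$
Then $1<2\delta\le1+r$. For $\sigma=1/2$ we have $K=1$, $L=21$ and $\delta=0.59157\ldots$, so that $1/\delta>1.69$ and $2\sqrt\delta<1.54$.

For $\mu\ge0$ and $\Lambda>0$, the class $\mathcal B_\sigma(\mu,\Lambda)$ consists of the $\mu$-strongly convex functions which have a minimiser, have a Lipschitz gradient (with any constant), and satisfy (A) at every point with $\tau=K/\Lambda$. This step decreases $f$ by at least $\|\nabla f\|^2/(2\Lambda)$. By convexity, all shorter steps pass the test too. Multiplying $f$ by a positive number multiplies $\mu$ and $\Lambda$ by that number.

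A *method with $k$ gradient calls* is a deterministic procedure which asks for $\nabla f$ at $k$ points and returns a point $x^k$. It may know $\sigma,\mu,\Lambda$ and $k$. It may also perform finitely many free *searches*, each revealing the restriction of $f$ to a finite-dimensional subspace of its choice. This covers function evaluations, backtracking, and exact line or subspace minimisation.

A differentiable $\Phi:\mathbb R^n\to\mathbb R$ is a *zero-chain* if, for each $m\le n$,
$$
x_j=0\ \text{ for all } j\ge m\quad\Longrightarrow\quad \partial_j\Phi(x)=0\ \text{ for all } j>m .
$$

**Lemma 2.1** (Resisting oracle, cf. [4, 14]). *Let $\Phi$ be a zero-chain, $\mu\ge0$ and $k<n$. For every method with $k$ gradient calls there are orthonormal $e_1,\dots,e_n\in\mathcal X$ such that, with $Ux=(\langle e_j,x\rangle)_j$, the output on $\Phi(Ux)+\frac\mu2\|x\|^2$ is orthogonal to $e_{k+1},\dots,e_n$.*

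*Proof.* When the $m$-th gradient is requested, choose $e_m$ orthogonal to $e_1,\dots,e_{m-1}$, to all subspaces searched so far, and to all query points, including the current one. Choose $e_{k+1},\dots,e_n$ in the same way at the end, orthogonal also to the output. A search before call $m$ then involves only $e_1,\dots,e_{m-1}$, and the answer to call $m$ involves only $e_1,\dots,e_m$. Hence all answers are consistent with the final function. ∎

The next lemma removes a small error from the test.

**Lemma 2.2.** *Let $f$ be convex with $L_f$-Lipschitz gradient, and let $\tau,\varepsilon>0$. If*
$$f(x-\tau\nabla f(x))\le f(x)-(\sigma\tau-\varepsilon)\|\nabla f(x)\|^2\quad\text{for all }x,$$
*then (A) holds everywhere with the step $\tau/(1+8L_f\varepsilon)$.*

*Proof.* Suppose $\nabla f(x)\ne0$. The function
$$\varphi(t)=\sigma t+\frac{f(x-t\nabla f(x))-f(x)}{\|\nabla f(x)\|^2}$$
is convex, with $\varphi(0)=0$, $\varphi(\frac1{2L_f})\le-\frac1{8L_f}$ and $\varphi(\tau)\le\varepsilon$. For $\lambda=1/(1+8L_f\varepsilon)$ it is therefore non-positive at $\lambda\tau+\frac{1-\lambda}{2L_f}$, and hence at $\lambda\tau$. ∎

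## 3. A nested smoothing of the maximum

### 3.1. Construction

For $\rho\in[0,1]$, let
$$
\pi_\rho(t)=\frac{\rho e^{2t}}{1-\rho+\rho e^{2t}}
$$
be the solution of $\pi'=2\pi(1-\pi)$ with $\pi(0)=\rho$. Choose weights $w_1\ge\dots\ge w_n>0$ and numbers
$$
W\ge\max_j\sum_{i\le j}\frac{w_j^2}{w_i^2},\qquad 0<\epsilon\le\frac1{20K}.
$$
Set $b=2+\frac12\ln(4W/\epsilon)$ and $\gamma=\pi_r(2-r-b)$. Since $\gamma\le e^{4-2b}$,
$$
4\gamma W\le\epsilon. \tag{3.1}
$$

Define a convex function $h$ by $h(-b)=0$ and
$$
h'(s)=\begin{cases}
\gamma\,(s+b)_+, & s\le 1-b,\\
\pi_r(s+1-r), & 1-b\le s\le r-1,\\
1+s, & r-1\le s\le0,\\
1, & s\ge0 .
\end{cases}
$$
Almost everywhere, $h''\le\min\{1,\,h'/r+\gamma\}$. Moreover $h(0)\le\delta$. Indeed, extending the logistic branch to $-\infty$ would give exactly $\delta$, and the first branch replaces the area $-\frac12\ln(1-\gamma)$ by the smaller area $\gamma/2$.

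On $\mathbb R^n$ we define $H=H_1$ by the backward recursion
$$
H_{n+1}=0,\qquad H_i(\xi)=H_{i+1}(\xi)+w_i^2h(s_i),\qquad s_i=\frac{w_i\xi_i-H_{i+1}(\xi)}{w_i^2}. \tag{3.2}
$$
Since $0\le h'\le1$, each $H_i$ is a convex non-decreasing function of $(\xi_i,H_{i+1})$. Thus all $H_i$ are convex and coordinatewise non-decreasing. Also $H\ge H_n\ge0$ and $H(-bw)=0$.

At a given point $\xi$, write
$$
\rho_i=h'(s_i),\qquad G_i=\prod_{j<i}(1-\rho_j),\qquad p_i=G_i\rho_i=G_i-G_{i+1}.
$$
The gradient $g=\nabla H(\xi)$ has entries $g_i=p_iw_i$.

**Lemma 3.1.**

(i) *The gradient of $H$ is $1$-Lipschitz for the norm $|d|_H=(\frac4r\|d\|_\infty^2+\epsilon\|d\|^2)^{1/2}$ and its dual. In particular, it is $L$-Lipschitz for the Euclidean norm.*

(ii) *Suppose that*
$$
\xi_n^0\ge0,\qquad w_j\xi_j^0\ge w_{j+1}\xi_{j+1}^0+\delta w_{j+1}^2\quad(j<n). \tag{3.3}
$$
*If $m\le n$ and $\xi_j=\xi_j^0$ for all $j\ge m$, then $p_1+\dots+p_m=1$ and $p_j=0$ for $j>m$.*

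*Proof.* (i) Differentiate (3.2) along a line with direction $d$. We have $|\dot H_{i+1}|\le\max_{j>i}w_j|d_j|$. Hence, almost everywhere,
$$
\ddot H=\sum_iG_ih''(s_i)w_i^2\dot s_i^2\le4\sum_i\Big(\frac{p_i}r+\gamma\Big)\max_{j\ge i}\frac{w_j^2d_j^2}{w_i^2}\le|d|_H^2,
$$
by (3.1). So $D_H(\xi+d,\xi)\le\frac12|d|_H^2$, which for a convex function is equivalent to the assertion.

(ii) Using $h(0)\le\delta$, backward induction gives $s_j\ge0$ and $H_j=w_j\xi_j^0+h(0)w_j^2$ for $j\ge m$. Hence $\rho_m=1$. ∎

### 3.2. The descent estimate

The following estimate is the main step. It shows that $H$ almost passes the test with $\Lambda=1$. It also shows that coordinates with small $\rho_i$ hardly contribute to the Bregman distance, which we need in the strongly convex case.

**Lemma 3.2.** *Let $\xi\in\mathbb R^n$ and $g=\nabla H(\xi)$, and let $g_J$ be the restriction of $g$ to $J=\{i:\rho_i>\epsilon\}$. Then*
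$$
D_H(\xi-Kg,\xi)\le\big(K-\tfrac12\big)\|g_J\|^2+2K^2\epsilon\|g\|^2,\qquad \|g_J\|_1\le\|g_J\|/\epsilon .
$$

*Proof.* If $J\ne\emptyset$ and $m=\min J$, then $\|g_J\|_1\le w_mG_m=g_m/\rho_m$. This proves the second assertion.

For the first, put $\beta_i=g_i^2/2$ if $i\in J$, and $\beta_i=K(1-K\epsilon)g_i^2$ otherwise. Define
$$
V_i=H_i(\xi)-H_i(\xi-Kg)\ge0,\qquad B_i=\sum_{j\ge i}\beta_j,\qquad E_i=4K^2\gamma\sum_{l\ge i}\sum_{j\ge l}\frac{g_j^2w_j^2}{w_l^2}.
$$
With $u(z)=1-e^{-2z}$, we prove by backward induction that
$$
G_i\,u\Big(\frac{V_i+E_i}\omega\Big)\ge u\Big(\frac{B_i}\omega\Big)\qquad\text{for all }\omega\ge w_i^2. \tag{3.4}
$$
If $i=n+1$ or $G_i=0$, then $B_i=0$ and (3.4) holds for all $\omega>0$.

Otherwise, it suffices to treat $\omega=w_i^2$. Indeed, for $0<\lambda\le1$ we have $u(\lambda z)=\varphi(u(z))$ with $\varphi(y)=1-(1-y)^\lambda$. This function is increasing, convex and zero at $0$, so $\varphi(G_iy)\le G_i\varphi(y)$.

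In both cases of its definition, $\beta_j\le\frac12w_j^2p_jG_j$. Therefore $B_{i+1}/w_i^2\le G_{i+1}^2/2$. By Lemma A.1, there is a smallest $v\ge0$ such that
$$
G_{i+1}u(v)=u(B_{i+1}/w_i^2),
$$
and it satisfies $v\le\frac35G_{i+1}$. The induction hypothesis gives $V_{i+1}+E_{i+1}\ge w_i^2v$.

If $v>0$, we use $z\le u(z)\le2z$ on $[0,3/5]$ and $\beta_j\le Kp_jg_jw_j$ to get
$$
v\le\frac{2B_{i+1}}{w_i^2G_{i+1}}\le2K\max_{j>i}\frac{g_jw_j}{w_i^2}.
$$
In all cases, then, $\gamma w_i^2(v-Kp_i)^2\le E_i-E_{i+1}$.

Let $M(v,d)=v+h(s_i)-h(s_i+v-d)$. By (3.2), $V_i=w_i^2M(V_{i+1}/w_i^2,Kp_i)$. Since $M$ is non-decreasing and $1$-Lipschitz in its first argument,
$$
(V_i+E_i)/w_i^2\ge M(v,Kp_i)+\gamma(v-Kp_i)^2 .
$$
If $i\in J$, apply Lemma A.2(i). If $i\notin J$, apply Lemma A.2(ii) and note that
$$p_iu(Kp_i)\ge2Kp_i^2(1-Kp_i)\ge u(\beta_i/w_i^2).$$
Either way, the subadditivity of $u$ gives
$$
G_iu\big((V_i+E_i)/w_i^2\big)\ge u(B_{i+1}/w_i^2)+u(\beta_i/w_i^2)\ge u(B_i/w_i^2),
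$$
which proves (3.4).

As $G_1=1$, we obtain $V_1\ge B_1-E_1$. Finally, $E_1\le K^2\epsilon\|g\|^2$ by (3.1), and $D_H(\xi-Kg,\xi)=K\|g\|^2-V_1$. ∎

## 4. Lower bounds for backtracking

### 4.1. Convex objectives

**Theorem 4.1** (Sublinear rate). *Let $\Lambda>0$. For every method with $k$ gradient calls there is $f\in\mathcal B_\sigma(0,\Lambda)$, with $L_f\le L\Lambda$ and a minimiser $x^*\ne x^0$, such that*
$$
f(x^k)-f(x^*)\ge\Big(\frac1\delta-o(1)\Big)\frac{\Lambda\|x^0-x^*\|^2}{k^2}\qquad(k\to\infty).
$$
*The term $o(1)$ depends only on $k$ and $\sigma$.*

*Proof.* Take $n=k+1$, $w_j=1/j$, $W=n$ and $\epsilon=1/(20Kn)$, so that $b=O(\ln n)$. The point $\xi^0=(\delta,\dots,\delta)$ satisfies (3.3). Hence $\Phi=H(\xi^0+\cdot)$ is a zero-chain. Let $f=\Phi\circ U$ be given by Lemma 2.1.

By Lemmas 3.1, 3.2 and 2.2, $f\in\mathcal B_\sigma(0,\bar\Lambda)$ with
$$\bar\Lambda=1+16LK^2\epsilon=1+O(1/n).$$
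It attains its minimum $0$ at $x^*=-U^*(\xi^0+bw)$, and
$$
\|x^*\|^2=\sum_{j\le n}(\delta+b/j)^2=n\delta^2+O(\ln^2n).
$$
Since $x^k\perp e_n$ and $H\ge H_n$, we have $f(x^k)\ge w_n\xi_n^0=\delta/n$. This proves the assertion for $\Lambda=\bar\Lambda$. As $\bar\Lambda$ does not depend on the method, the general case follows by scaling. ∎

### 4.2. Strongly convex objectives

**Theorem 4.2** (Linear rate). *For every $\zeta>0$ there is $q_0=q_0(\sigma,\zeta)>0$ with the following property. Let $0<q=\mu/\Lambda\le q_0$ and $k\ge1$. For every method with $k$ gradient calls there is $f\in\mathcal B_\sigma(\mu,\Lambda)$, with $L_f\le(4L+1)\Lambda$ and $x^*\ne x^0$, such that*
$$
\frac2\mu\big(f(x^k)-f(x^*)\big)\ge\|x^k-x^*\|^2\ge\frac12\exp\Big(-(2\sqrt\delta+\zeta)\sqrt q\,k\Big)\|x^0-x^*\|^2 .
$$

*Proof.* Fix $\alpha\in(0,1)$ and let $\eta>0$ be small. All terms $o(1)$ below refer to $\eta\to0$, and are uniform in $k$ and in the point considered. Set
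$$
n=2k,\quad\theta=1-\eta,\quad w_j=\theta^j,\quad W=1/\eta,\quad\epsilon=\eta^{1/4},\quad a=(1-\alpha)\eta .
$$
Then $b=O(\ln(1/\eta))$, and
$$
\bar\mu:=\frac{a(1-\theta^2-a\theta^2)}{\delta+b(1-\theta^2)}=(1+o(1))\frac{(1-\alpha^2)\eta^2}\delta. \tag{4.1}
$$
Let $A=I-N$, where $N_{ij}=a\theta^{j-i}$ for $j>i$ and $N_{ij}=0$ otherwise. We have $\|N\|\le1-\alpha$, and every row and column of $N$ has Euclidean norm at most $\sqrt\eta$. Define
$$
\bar x=-\frac a{\bar\mu}w,\qquad\xi^0=-bw-A\bar x,\qquad\Psi(x)=H(\xi^0+Ax).
$$
Then $\Psi\ge0=\Psi(\bar x)$.

*Step 1: the chain.* Summing a geometric series and using (4.1), we find
$$
w_j\xi_j^0=\frac{\delta\theta^{2j}}{1-\theta^2}+\frac{a^2\theta^{2n+2}}{\bar\mu(1-\theta^2)},
$$
so (3.3) holds. If $x_j=0$ for $j\ge m$, the same is true of $Ax$. Lemma 3.1(ii) then gives, for $j>m$,
$$
\partial_j\Psi(x)=-a\theta^j\sum_{i<j}p_i=-a\theta^j=\bar\mu\bar x_j .
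$$
Thus $\Psi-\bar\mu\langle\bar x,\cdot\rangle+\frac{\bar\mu}2\|\bar x\|^2$ is a zero-chain. Lemma 2.1 provides $U$ such that, on
$$
f(x)=\Psi(Ux)+\frac{\bar\mu}2\|x-x^*\|^2,\qquad x^*=U^*\bar x,
$$
the output satisfies
$$
\frac{\|x^k-x^*\|^2}{\|x^*\|^2}\ge\frac{\sum_{k<j\le2k}\theta^{2j}}{\sum_{j\le2k}\theta^{2j}}\ge\frac{\theta^{2k}}2. \tag{4.2}
$$

*Step 2: the test for $\Psi$.* Let $\xi=\xi^0+Ax$, $g=\nabla H(\xi)$ and $d=\nabla\Psi(x)=A^Tg$. Then $\|d\|\ge\alpha\|g\|$.

The vector $e=Ad-g=-Ng-N^Tg+NN^Tg$ satisfies $\|e\|_\infty\le3\sqrt\eta\|g\|$ and $\|e\|\le3\|g\|$. Hence $|e|_H=o(1)\|g\|$. Lemmas 3.1(i) and 3.2 yield
$$
\begin{aligned}
D_\Psi(x-Kd,x)&=D_H(\xi-Kg-Ke,\xi)\\
&\le D_H(\xi-Kg,\xi)+K^2\big(|g|_H|e|_H+\tfrac12|e|_H^2\big)\\
&\le\big(K-\tfrac12\big)\|g_J\|^2+o(1)\|d\|^2 .
\end{aligned}
$$
Furthermore,
$$
\|d\|\,\|g_J\|\ge\langle g-N^Tg,g_J\rangle\ge\|g_J\|^2-\sqrt\eta\,\|g\|\,\|g_J\|_1 .
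$$
The second assertion of Lemma 3.2 now gives $\|g_J\|\le(1+\eta^{1/4}/\alpha)\|d\|$. Therefore
$$
\Psi(x-Kd)\le\Psi(x)-\big(\tfrac12-o(1)\big)\|d\|^2. \tag{4.3}
$$
The same inequality holds for $\psi=\Psi\circ U$, since $UU^*=I$.

*Step 3: the test for $f$.* Now let $x\in\mathcal X$, $y=x-x^*$, $d=\nabla\psi(x)$ and $\tau=K/(1+K\bar\mu)$. Then $\nabla f(x)=d+\bar\mu y$, and
$$
x-\tau\nabla f(x)=\frac\tau K(x-Kd)+\Big(1-\frac\tau K\Big)x^* .
$$
By convexity, (4.3) and $\psi\ge0=\psi(x^*)$,
$$
f(x-\tau\nabla f(x))-f(x)\le-(\sigma\tau-o(1))\|d\|^2-\tau\bar\mu\langle y,\nabla f(x)\rangle+\frac{\bar\mu\tau^2}2\|\nabla f(x)\|^2 .
$$
Because $\langle d,y\rangle\ge0$ and $\sigma\le1/2$, we have
$$\|d\|\le\|\nabla f(x)\|,\qquad \sigma\|d\|^2+\bar\mu\langle y,\nabla f(x)\rangle\ge\sigma\|\nabla f(x)\|^2.$$
The decrease of $f$ is therefore at least $(\sigma\tau-o(1))\|\nabla f(x)\|^2$. Since $L_f\le4L+1$ for small $\eta$, Lemma 2.2 shows that $f\in\mathcal B_\sigma(\bar\mu,\bar\Lambda)$ with $1\le\bar\Lambda=1+o(1)$.

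*Step 4: choice of parameters.* Take $\eta=\sqrt{\delta q}/(1-\alpha)$. By (4.1), $\bar\mu/\bar\Lambda\ge q$ for small $q$, so $(\Lambda/\bar\Lambda)f\in\mathcal B_\sigma(\mu,\Lambda)$. The scaling factor does not depend on the method. If first $\alpha$ and then $q_0$ are chosen small enough, then $-2\ln\theta\le(2\sqrt\delta+\zeta)\sqrt q$. Inequality (4.2) concludes the proof. ∎

**Remark (Averaged rates).** Let $\sigma=1/2$ and $f\in\mathcal B_{1/2}(\mu,\Lambda)$. Consider a backtracking rule which starts from $1/\Lambda$, multiplies or divides the step by a fixed factor, and reduces it only after a failed test. It never goes below $1/\Lambda$, wherever the test is made. So all its estimates $L_i$, and every mean $\bar L_k$ of them, are at most $\Lambda$.

Consequently, no change of the extrapolation rule or of the mean in [3] can give a general bound $C\bar L_kR^2/k^2$ with $C<1.69$. Nor can it give a rate $\exp(-ck\sqrt{\mu/\bar L_k})$ with $c>1.54$. Since Theorem 4.2 holds for every $k$, this remains true if the prefactor depends on the condition number.

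## 5. Upper bounds

### 5.1. Rates for every Armijo parameter

Part (i) below is Nesterov's argument [16]. The exponent $\sqrt2$ in part (ii) is known for composite problems with Lipschitz gradient [2, 21]. We adapt the Lyapunov function of Ushiyama [21] so that only (A) is needed.

**Proposition 5.1.**

(i) *There is a method such that $f(x^k)-f(x^*)\le2\Lambda R^2/k^2$ on $\mathcal B_\sigma(0,\Lambda)$.*

(ii) *For every $\zeta>0$ there are $C_0,q_0>0$ such that, for $0<q=\mu/\Lambda\le q_0$, some method satisfies*
$$f(x^k)-f(x^*)\le C_0\Lambda R^2\exp\big(-(\sqrt2-\zeta)\sqrt q\,k\big)\quad\text{on }\mathcal B_\sigma(\mu,\Lambda).$$

*Proof.* Let $\Lambda=1$ and $f(x^*)=0$. Both methods start from $z=x=x^0$ and use $x^+=y-K\nabla f(y)$.

(i) Start from $S=0$. Let $a>0$ solve $a^2=S+a=:S^+$, and set $y=(Sx+az)/S^+$ and $z^+=z-a\nabla f(y)$. Convexity and (A) give
$$S^+f(x^+)\le Sf(x)+a\langle\nabla f(y),z-x^*\rangle-\tfrac{a^2}2\|\nabla f(y)\|^2 .$$
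Hence $Sf(x)+\frac12\|z-x^*\|^2$ does not increase. After $k$ steps, $S\ge k^2/4$.

(ii) Fix $\varepsilon\in(0,1)$ and $\nu=(1-\varepsilon)q$. Let $\beta\in(0,1)$ solve $\beta^2(2-\beta)=(1-\varepsilon)\nu(1-\beta)$, and put $\alpha=\beta(2-\beta)$. Then $\alpha\sim(1-\varepsilon)\sqrt{2q}$ as $q\to0$. Iterate
$$
y=(1-\alpha)x+\alpha z,\qquad z^+=(1-\beta)z+\beta\big(y-\nabla f(y)/\nu\big).
$$
For the analysis, translate so that $x^*=0$. The function $\tilde f=f-\frac\nu2\|\cdot\|^2$ is $\varepsilon q$-strongly convex and satisfies $\tilde f\ge\varepsilon f$. Put $g=\nabla\tilde f(y)$ and $\kappa=(1-\varepsilon)\nu^2/(2\beta^2)$. Then
$$
\begin{aligned}
\tilde f(x^+)&\le\tilde f(y)-\tfrac{1-\varepsilon}2\|g\|^2+\tfrac{K^2\nu^2}{2\varepsilon}\|y\|^2,\\
\tilde f(y)&\le(1-\alpha)\tilde f(x)+\alpha\langle g,z\rangle-\tfrac{\alpha\varepsilon q}2\|y\|^2,\\
\kappa\|z^+\|^2&=(1-\alpha)\kappa\|z\|^2-\alpha\langle g,z\rangle+\tfrac{1-\varepsilon}2\|g\|^2 .
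\end{aligned}
$$
The first line follows from (A) and Young's inequality, and the second from strong convexity.

For small $q$ we have $K^2\nu^2\le\alpha\varepsilon^2q$ and $\kappa\le1$. Adding the three lines shows that $\tilde f(x)+\kappa\|z\|^2$ contracts by the factor $1-\alpha$. Finally, $\|\nabla f\|^2\le2f$ and convexity give $f(x^0)\le2R^2$. So $f(x^k)\le3\varepsilon^{-1}(1-\alpha)^kR^2$, and it remains to take $\varepsilon$ small. ∎

### 5.2. Going below the constant two

For $\sigma=1/2$, the constant in Theorem 4.1 cannot be raised to $2$. The reason is that the test, being valid also at points which are never queried, strengthens the convexity inequalities.

**Lemma 5.2.** *Let $f\in\mathcal B_{1/2}(0,1)$ have affine minorants $\ell,\ell'$ with slopes $g,g'$. For $t\in(0,1)$,*
$$
f\ge(1-t)\ell+t\ell'+\frac t2\big((1-t)\|g-g'\|^2-\|g'\|^2\big).
$$

*Proof.* Combining (A) with $\ell'\le f$ at $x-\nabla f(x)$ gives
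$$(f-\ell')(x)\ge\tfrac12\|\nabla f(x)-g'\|^2-\tfrac12\|g'\|^2.$$
For $\lambda\ge0$, let $m(\lambda)=\inf\,[(f-\ell)+\lambda(f-\ell')]\ge0$. Since $\nabla f$ is Lipschitz, it tends to $(g+\lambda g')/(1+\lambda)$ along any minimising sequence. Using such a sequence to bound $m(\lambda')$ for $0\le\lambda'<\lambda$, we get
$$
m(\lambda)-m(\lambda')\ge\frac{\lambda-\lambda'}2\Big(\frac{\|g-g'\|^2}{(1+\lambda)^2}-\|g'\|^2\Big).
$$
Summing over finer and finer partitions of $[0,\lambda]$ gives
$$m(\lambda)\ge\frac\lambda2\Big(\frac{\|g-g'\|^2}{1+\lambda}-\|g'\|^2\Big).$$
Take $\lambda=t/(1-t)$ and multiply by $1-t$. ∎

**Theorem 5.3.** *For each $k\ge2$ there is a fixed-step method with $k$ gradient calls and no searches such that, on $\mathcal B_{1/2}(0,\Lambda)$,*
$$
f(x^k)-f(x^*)\le\frac{768}{385}\,\frac{\Lambda R^2}{(k-1)^2}.
$$

*Proof.* We use the elimination technique of Drori and Taylor [7]. Let $\Lambda=1$ and $f(x^*)=0$. For arbitrary points $y_1,\dots,y_{k+1}$, write $f_i=f(y_i)$, $g_i=\nabla f(y_i)$ and $N_i=\|g_i\|^2$. Let $\ell_i$ be the tangent minorant at $y_i$.

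The signs $\lesssim,\gtrsim$ will denote inequalities which hold up to a fixed linear combination of the terms $\langle g_j,y_l\rangle$ with $l\le j$ and $\langle g_j,g_l\rangle$ with $l<j$.

Apply Lemma 5.2 with parameter $1/4$ to $\ell_i,\ell_{i+2}$ in both orders, and average. This gives the minorant
$$
\ell'=\tfrac12(\ell_i+\ell_{i+2})+\tfrac3{32}\|g_i-g_{i+2}\|^2-\tfrac1{16}(N_i+N_{i+2}).
$$
Apply the lemma again to $\ell_{i+1}$ and $\ell'$, with $t=1/24$. Evaluate the result at $y_i-g_i$, where $f\le f_i-N_i/2$. We obtain
$$
\big(1-\tfrac t2\big)(f_i-f_{i+1})+\tfrac t2(f_{i+1}-f_{i+2})\gtrsim\frac{2213N_i+92N_{i+1}+5N_{i+2}}{4608}. \tag{5.1}
$$
The coefficients on the right sum to $\lambda=385/768$.

Sum (5.1) with weights $i^2$ for $1\le i\le k-1$. Add $f_k-f_{k+1}\gtrsim N_k/2$, which follows from (A) and convexity, with weight $(1-t/2)(k-1)^2$. After discarding the term in $N_{k+1}$, this gives
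$$
(k-1)^2f_{k+1}\lesssim\sum_{i\le k}(a_if_i-C_iN_i).
$$
For $i<k$ we have $0<a_i\le2i-1$ and, by Jensen's inequality,
$$
C_i=\frac{2213\,i^2+92(i-1)^2+5(i-2)_+^2}{4608}\ge\lambda\big(i-\tfrac12\big)^2 .
$$
Also $a_k=(2k-3)/48$ and $C_k\ge\frac{47}{96}(k-1)^2$. Thus $\lambda a_i^2\le4C_i$ for all $i\le k$. By convexity and Young's inequality,
$$
\sum a_if_i\lesssim-\Big\langle\sum a_ig_i,x^*\Big\rangle\lesssim\frac{R^2}\lambda+\frac\lambda4\sum a_i^2N_i .
$$

Restoring the omitted terms, we have proved
$$
(k-1)^2f_{k+1}\le\frac{R^2}\lambda+\sum_{j\le k+1}\langle g_j,\kappa_jy_j-v_j\rangle .
$$
Here $v_j$ is a fixed linear combination of the $y_l$ and $g_l$ with $l<j$. Each $\kappa_j$ is positive, because $\langle g_j,y_j\rangle$ arises only from $\ell_j$, always with the same sign, and every $\ell_j$ contributes it at least once. Define $y_j=v_j/\kappa_j$ recursively, so that $y_1=x^0$, and return $x^k=y_{k+1}$. ∎

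## 6. Conclusions and outlook

A step accepted by backtracking carries less information than a Lipschitz constant, even when it is accepted at every point. We have measured the difference for all deterministic methods. The sublinear estimate of [3] is asymptotically within $16\%$ of the best possible one. The exponent of its linear rate can be raised to $\sqrt2$ on our class, but not beyond $1.54$. As the Armijo parameter tends to zero, our upper and lower bounds meet.

For $\sigma=1/2$ we have not determined the exact constants. The profile $h$ was chosen so that the Appendix can be checked by hand, and we do not expect either end of the interval $[1.69,\,768/385]$ to be sharp. Randomised methods are not covered. Neither are estimates certified by stronger tests, such as the one in [17].

## Appendix A. Some technical lemmas

Recall that $u(z)=1-e^{-2z}=2e^{-z}\sinh z$.

**Lemma A.1.** *For $t\in[0,1]$,*
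$$u(t^2/2)\le t\,u(t-t^2/2)\qquad\text{and}\qquad u(t^2/2)\le t\,u(3t/5).$$

*Proof.* Let $t>0$. Since $\sinh z/z$ is increasing,
$$
\frac{t\,u(t-t^2/2)}{u(t^2/2)}\ge(2-t)e^{-t(1-t)}\ge(2-t)(1-t+t^2)=1+(1-t)^3\ge1 .
$$
Next, $2z/u(z)=z+z\coth z$ lies between $1+z$ and $1+z+z^2/3$. The second inequality therefore follows from
$$1+\tfrac35t+\tfrac3{25}t^2\le\tfrac65\big(1+\tfrac12t^2\big).$$
This reads $12t^2-15t+5\ge0$, and the discriminant is negative. ∎

**Lemma A.2.** *Let $s\in\mathbb R$, $\rho=h'(s)$, $0<G\le1$, $p=G\rho$ and $0\le v\le\frac35(G-p)$. Put $M(v,d)=v+h(s)-h(s+v-d)$.*

(i) *If $\rho>\gamma$, then*
$$G\,u(M(v,Kp))\ge(G-p)u(v)+u(p^2/2).$$

(ii) *If $\max\{\rho,\gamma\}\le\frac1{20K}$, then*
$$G\,u\big(M(v,Kp)+\gamma(v-Kp)^2\big)\ge(G-p)u(v)+p\,u(Kp).$$

*Proof.* The logistic counterpart of $M$ is $M_0(v,d)=v-\int_0^{v-d}\pi_\rho$. It satisfies
$$
e^{-2M_0(v,d)}=(1-\rho)e^{-2v}+\rho e^{-2d},\quad\text{so that}\quad G\,u(M_0(v,d))=(G-p)u(v)+p\,u(d). \tag{A.1}
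$$

(ii) We have $\max\{\rho,\gamma\}\le r/4$ and $e^{6/5}<4$. Thus $y(t)=h'(s+t)$ stays below $r$ for $|t|\le3/5$. On this interval $|y'-2y(1-y)|\le\gamma$ almost everywhere, so Gronwall's lemma gives
$$|y(t)-\pi_\rho(t)|\le\tfrac\gamma2(e^{2|t|}-1)\le2\gamma|t|.$$
Since $|v-Kp|\le3/5$, integration yields $M(v,Kp)+\gamma(v-Kp)^2\ge M_0(v,Kp)$. Now use (A.1).

(i) Note that $M$ is non-decreasing in $d$, so $M(v,Kp)\ge M(v,p)$. Put $t=v-p$. We distinguish four cases.

*Case 1: $t\le0$.* As $h''\le1$, it suffices to show that
$$
u\big(v+\rho(p-v)-\tfrac12(p-v)^2\big)\ge(1-\rho)u(v)+\frac\rho p\,u(p^2/2).
$$
For fixed $p$ and $v$, the left side is concave in $\rho\in[p,1]$ and the right side is affine. So we need only check the endpoints.

At $\rho=1$, the left side is at least $u(p-p^2/2)$, and Lemma A.1 applies. At $\rho=p$, it equals $u(p^2/2)+e^{-p^2}u(v-v^2/2)$. By concavity of $u$ and $v\le p$,
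$$
e^{-p^2}u(v-v^2/2)\ge(1-p^2)(1-p/2)\,u(v)\ge(1-p)u(v).
$$

*Case 2: $t>0$ and $s+t\le r-1$.* The interval $[s,s+t]$ lies in the logistic branch, so $M(v,p)=M_0(v,p)$. Use (A.1) and $p\,u(p)\ge u(p^2/2)$, which follows from Lemma A.1.

*Case 3: $t>0$, $s+t>r-1$ and $r=2/K<1/5$.* Since $t\le3/5$, we must have $\rho e^{6/5}\ge r$. As $e^{6/5}<10/3$, it follows that $Kp\ge\frac35G\ge v$. Therefore $M(v,Kp)\ge M(v,v)=v$. Since $v>p$,
$$G\,u(v)\ge(G-p)u(v)+p\,u(p),$$
and we conclude as in Case 2.

*Case 4: $t>0$, $s+t>r-1$ and $r=1/5$.* We have $t\le G(3-8\rho)/5$, and so $p\le\rho<3/8$. Let $z$ be the length of $[s,s+t]\cap[-4/5,\infty)$. We claim that
$$
a:=5z/7\le\min\{p,1/5\}. \tag{A.2}
$$
If $\rho\ge1/5$, this follows from $z=t\le7G/25$. If $\rho<1/5$, the logistic branch has slope at most $8/25$, so
$$t-z\ge\tfrac{25}8\big(\tfrac15-\rho\big)\ge3G\big(\tfrac15-\rho\big).$$
Then $z\le7p/5$, which gives (A.2).

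On $[0,t-z]$ we have $h'(s+\cdot)=\pi_\rho$. On $[t-z,t]$ we have $\frac15\le\pi_\rho\le\rho+\frac t2\le\frac12$, so $\pi_\rho'\ge8/25$, while $h''\le1$. Consequently
$$
M(v,p)\ge M_0(v,p)-\tfrac{17}{50}z^2,\qquad\pi_\rho(t)\ge\tfrac15+\tfrac8{25}z\ge1.448\,a .
$$
Since $u(p^2/2)\le p^2$, it suffices to prove $e^{-2M(v,p)}\le(1-\rho)e^{-2v}+\rho(1-p)$. Dividing by $e^{-2M_0(v,p)}$ and using (A.1), we see that this follows from
$$
e^{17z^2/25}-1\le\pi_\rho(t)\big((1-p)e^{2p}-1\big). \tag{A.3}
$$
Here $17z^2/25=1.3328\,a^2<0.054$, so the left side is at most $1.38\,a^2$. The function $(1-p)e^{2p}$ increases on $[0,1/2]$, so (A.2) gives
$$
(1-p)e^{2p}-1\ge(1-a)e^{2a}-1\ge a-\tfrac23a^3-\tfrac43a^4\ge0.96\,a .
$$
The right side of (A.3) is thus at least $1.448\cdot0.96\,a^2\ge1.39\,a^2$. ∎
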